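# SHARP REGULARITY OF THE ADJOINT STATE IN CONTROL OF THE TWO-DIMENSIONAL INSTATIONARY NAVIER-STOKES SYSTEM WITH FINITE ENERGY INITIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjoint of the two-dimensional Navier-Stokes equations with no-slip conditions is studied on a bounded $C^2$-domain or a convex polygon, for square integrable initial velocities and controls. We determine the flows for which every right hand side in $L^2(V^*)$ yields an adjoint in the state space $W$. This happens if and only if the initial vorticity satisfies a capacity inequality, which does not involve the viscosity, the horizon or the control. The inequality holds for velocities in $L^2\log L$ and fails for Baire-generic velocities of finite energy. Away from this endpoint no regularity is lost: the customary exponent $4/3$ for the time derivative can be replaced by any exponent below $2$, and right hand sides in $L^r(L^2)$ yield maximal regularity. For distributed tracking of a target in $L^r(L^2)$, $r>2$, under box constraints and a second order sufficient condition, locally quadratic convergence of the SQP-method follows, with controls and adjoints measured in the maximum norm.

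**Key words.** Adjoint equation, box constraints, capacity, maximal regularity, Navier-Stokes, sequential quadratic programming.

**AMS subject classifications.** 49K20, 35Q30, 35B65, 49M37.

## 1. Introduction

The function spaces in which second order methods for flow control can be analyzed are dictated by the adjoint equation. This paper is concerned with its exact regularity for the problem

$$
\begin{aligned}
&\text{minimize } J(y,u)\quad\text{over }(y,u)\in W\times U_{\rm ad}\quad\text{subject to}\\
&y_t+(y\cdot\nabla)y-\nu\Delta y+\nabla\pi=u,\quad \operatorname{div}y=0\quad\text{in }Q=(0,T)\times\Omega,\\
&y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0 .
\end{aligned}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^2$ is a bounded $C^2$-domain or a convex polygon, and $U_{\rm ad}=\{u\in L^2(Q)^2:a\le u\le b\}$ with $a<b$ in $L^2(Q)^2$. With the usual solenoidal spaces $H$ and $V$, the state space is $W=\{v\in L^2(V):v_t\in L^2(V^*)\}$.

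Hintermüller and Hinze [7] analyze a sequential quadratic programming (SQP) method with a semismooth Newton solver for (1.1), requiring of the initial velocity only $y_0\in H$. States and linearized states then belong to $W$. For the solenoidal solution of the adjoint equation

$$
-w_t-\nu\Delta w-(y\cdot\nabla)w+(\nabla y)^\top w+\nabla\pi=f,\qquad w|_{\partial\Omega}=0,\quad w(T)=0,\tag{1.2}
$$

only $w_t\in L^{1+\epsilon}(V^*)$ with $\epsilon\le\frac13$ is obtained. This bound fixes the multiplier space in [7], and it restricts the smoothing available to the inner solver to $L^q(Q)$ with $q<\frac72$.

We ask which flows have an adjoint that is as regular as the state. Let $\omega_0$ be the curl of $y_0$ extended by zero, and let $e^{\tau\Delta}$ be the heat semigroup of the plane. Our main result, Theorem 4.1, states that the solution of (1.2) lies in $W$ for every $f\in L^2(V^*)$ if and only if there is a constant $C$ with

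$$
\tau\int_E|e^{\tau\Delta}\omega_0|^2\,dx\le C\operatorname{cap}(E,\Omega)\qquad\text{for all }\tau>0\text{ and all compact }E\subset\Omega. \tag{C}
$$

Here $\operatorname{cap}(E,\Omega)=\inf\{\int|\nabla\phi|^2:\phi\in C_0^\infty(\Omega),\ \phi\ge1\text{ on }E\}$. Condition (C) holds if $|y_0|^2\log(e+|y_0|)$ is integrable, and no smaller power of the logarithm suffices. Whenever (C) fails, there is a problem (1.1) whose unique global solution has a multiplier outside $W$.

The loss is confined to this endpoint. For all $y\in W$ every $\epsilon<1$ is admissible, and for $f\in L^r(L^2)$ the solution of (1.2) has the maximal regularity of the Stokes system. Hence, for distributed tracking, the adjoint is almost two spatial derivatives smoother than the initial velocity, and the inner solver of [7] smooths into $C(\bar Q)^2$.

The exponent $\frac43$ appears in [8, 17], and the time continuity of adjoints in this class is discussed in [14]. Membership in $W$ and in $H^{2,1}(Q)$ is obtained in [7, 8] under additional assumptions that include $y\in L^\infty(V)$. The analyses of SQP-methods under weaker second order conditions in [4, 18] likewise work with strong solutions of the state equation. Our maximal regularity result is a short perturbation argument in which all derivatives are moved from $y$ to $w$. This device is familiar from uniqueness proofs by duality [10]; see also [3] for adjoints of flows driven by measures.

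Capacity conditions for weighted inequalities are due to Maz'ya [11]. They characterize form bounded operators in [12], and the related multiplier spaces give sufficient conditions for weak-strong uniqueness in [6]. The necessity of (C) relies on the theorem of Bourgain and Brezis [2] on bounded solutions of the divergence equation. We know of no earlier necessary condition for $W$-regularity of (1.2), nor of a Navier-Stokes flow for which this regularity was shown to fail.

Section 2 fixes the setting. Section 3 contains the results valid for every $y\in W$, and section 4 proves the criterion (C). Section 5 treats the SQP-method, and section 6 gives examples.

## 2. Preliminaries

The spaces $H$ and $V$ are the closures of the solenoidal fields of $C_0^\infty(\Omega)^2$ in $L^2$ and $H^1$. We write $L^r(X)=L^r(0,T;X)$, $U=L^2(Q)^2$, and $|\cdot|_q$ for the spatial $L^q$-norm. Functions on $\Omega$ are extended by zero. Further, $\nabla^\perp=(\partial_2,-\partial_1)$, $\operatorname{curl}y=\partial_1y_2-\partial_2y_1$ and

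$$
W^2_r=\{v\in L^2(V):v_t\in L^r(V^*)\}.
$$

Let $P$ be the projector onto $H$ and $A$ the Stokes operator. On our domains $V=\{v\in H_0^1(\Omega)^2:\operatorname{div}v=0\}$ and $D(A)=V\cap H^2(\Omega)^2$; see [9, 15]. By interpolation, $D(A^\theta)$ embeds into $H^{2\theta}(\Omega)^2$ for $0\le\theta\le1$, and into $H^{2\theta}(\mathbb R^2)^2$ for $0\le\theta\le\frac12$. Recall that $W\hookrightarrow L^\infty(H)\cap L^2(V)\hookrightarrow L^4(Q)^2$.

With $c(y,v,w)=\int_\Omega(y\cdot\nabla)v\cdot w\,dx$ we define $B,K:V\times V\to V^*$ by

$$
\langle B(y,v),w\rangle=c(y,v,w)+c(v,y,w)=\langle K(y,w),v\rangle .
$$

Put $\omega=\operatorname{curl}y$. The antisymmetry of $c$ in its last two arguments gives two representations of $K$:

$$
K(y,w)=-P\big[(\nabla w+\nabla w^\top)y\big],\tag{2.1}
$$

$$
\langle K(y,w),v\rangle=\int_\Omega\omega\,(v_1w_2-v_2w_1)\,dx+c(y,v,w)-c(w,v,y).\tag{2.2}
$$

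For $y\in W$ the operator $L_yv=v_t+\nu Av+B(y,v)$ is an isomorphism from $W_0=\{v\in W:v(0)=0\}$ onto $L^2(V^*)$ [7, Proposition 2.3]. Thus for each $f\in W^*$ there is a unique $w=R_yf\in L^2(V)$ with

$$
\int_0^T\langle L_yv,w\rangle\,dt=\langle f,v\rangle_{W^*,W}\qquad\text{for all }v\in W_0,\tag{2.3}
$$

and $R_y:W^*\to L^2(V)$ is bounded. This is the variational solution of (1.2). If also $f\in L^1(V^*)$, then

$$
-w_t+\nu Aw+K(y,w)=f.\tag{2.4}
$$

By a *state* we mean the solution $y\in W$ of the equations in (1.1) for some $y_0\in H$ and $u\in U$. The map $u\mapsto y$ is Lipschitz continuous on bounded sets. We need the following standard smoothing property.

LEMMA 2.1. *A state satisfies $y\in C((0,T];V)$ and $|\nabla y(t)|_2\le Ct^{-1/2}$. Moreover,*

$$
m(t):=\sup_{0<s\le t}s^{1/4}|y(s)|_4+|y|_{L^4(0,t;L^4)}\to0\qquad\text{as }t\to0 .
$$

*Proof.* For almost every $s$ we have $y(s)\in V$, so that $y$ is a strong solution on $(s,T)$ with $\frac{d}{dt}|\nabla y|_2^2\le C|y|_2^2|\nabla y|_2^4+C|u|_2^2$; see [15]. Apply Gronwall's lemma on $(s,t)$ and integrate over $s\in(0,t)$. This gives $t|\nabla y(t)|_2^2\le C\int_0^t|\nabla y|_2^2\,ds+Ct$, which tends to zero. Now use $|y|_4^2\le C|y|_2|\nabla y|_2$. $\square$

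## 3. The adjoint equation away from the endpoint

In this section $y\in W$ is arbitrary, as is needed for SQP-iterates. We set

$$
X_r=\{w\in L^r(D(A)):w_t\in L^r(H),\ w(T)=0\}.
$$

For $1<r<\infty$ the Stokes solution operator $R_0g(t)=\int_t^Te^{-\nu(s-t)A}g(s)\,ds$ is an isomorphism from $L^r(H)$ onto $X_r$ [5]. This formula and Hölder's inequality give $X_r\hookrightarrow C([0,T];H^\sigma(\Omega)^2)$ for $\sigma<2-\frac2r$. For $r>2$ the elements of $X_r$ are therefore Hölder continuous on $\bar Q$, and $X_r$ embeds compactly into $C(\bar Q)^2$.

THEOREM 3.1. *Let $y\in W$ and $1<r<\infty$. Then*

$$
|K(y,w)|_{L^r(H)}\le C|y|_W|w|_{X_r}\qquad\text{for all }w\in X_r,\tag{3.1}
$$

*and $R_y:L^r(L^2(\Omega)^2)\to X_r$ is bounded, uniformly for $y$ in bounded subsets of $W$.*

*Proof.* Fix $q>\max\{r,2\}$ and put $\frac1s=\frac1r-\frac1q$, $\frac1\ell=\frac12-\frac1q$. Since $D(A^{1-1/q})\hookrightarrow W^{1,q}(\Omega)^2$, we have

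$$
|\nabla e^{-\nu\tau A}g|_q\le C\tau^{1/q-1}|g|_2 .
$$

The Hardy-Littlewood-Sobolev inequality in time yields $|\nabla w|_{L^s(L^q)}\le C|w|_{X_r}$. Further, $|y|_\ell\le C|y|_2^{1-2/q}|\nabla y|_2^{2/q}$ shows $W\hookrightarrow L^q(L^\ell)$. By (2.1), for every interval $I\subset(0,T)$,

$$
|K(y,R_0g)|_{L^r(I;H)}\le C_0|y|_{L^q(I;L^\ell)}|g|_{L^r(H)} .
$$

This contains (3.1).

If $g+K(y,R_0g)=Pf$, then $R_yf=R_0g$. Divide $(0,T)$ into intervals on which $C_0|y|_{L^q(I;L^\ell)}\le\frac12$. Their number is bounded in terms of $|y|_W$. Since $R_0g(t)$ depends only on $g|_{(t,T)}$, the operator $g\mapsto K(y,R_0g)$ on $L^r(H)$ is block triangular for this partition. Its diagonal blocks have norm at most $\frac12$, so the equation for $g$ is solvable with the asserted bound. $\square$

Next we remove the restriction $\epsilon\le\frac13$ from [7, Proposition 2.4].

THEOREM 3.2. *Let $y\in W$, $1<r<2$ and $f\in L^r(V^*)\cap W^*$. Then $R_yf\in W^2_r$.*

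*Proof.* By (2.1) and (2.4), $w=R_yf$ lies in $W^2_\sigma$ with $\sigma=\min\{r,\frac43\}$. Suppose that $w\in W_\sigma^2$ for some $\sigma\in(1,2)$. By [1, Theorem 1.1], $w\in L^s(H)$ whenever $\frac1s>\frac1{2\sigma}-\frac14$. For $0<\delta<1$ the embedding $V\hookrightarrow L^{2/\delta}(\Omega)^2$ gives

$$
|K(y,w)|_{V^*}\le C_\delta\big(|\nabla y|_2|w|_2^{1-\delta}|\nabla w|_2^\delta+|\nabla w|_2|y|_2^{1-\delta}|\nabla y|_2^\delta\big).
$$

Taking $\delta$ small, we find $K(y,w)\in L^{\sigma_1}(V^*)$ whenever $\frac1{\sigma_1}-\frac12>\frac12(\frac1\sigma-\frac12)$. Then $w\in W^2_{\min\{r,\sigma_1\}}$ by (2.4). Finitely many repetitions reach $r$. $\square$

The endpoint analysis uses two further estimates.

LEMMA 3.3. *Let $y\in W$, $f=f^0+f^1$ with $f^0\in L^2(V^*)$ and $f^1\in L^{4/3}(Q)^2$, and $w=R_yf$. Then, with $C$ depending on $y$,*

$$
|w|_{L^\infty(H)}^2+\int_0^Tt^{-1/2}|w(t)|^2_{H^{1/2}(\mathbb R^2)}\,dt\le C\big(|f^0|^2_{L^2(V^*)}+|f^1|^2_{L^{4/3}(Q)}\big).
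$$

*Proof.* Denote the bracket on the right by $D$. Then $|w|_{L^2(V)}^2\le CD$, and $g=f^1+(\nabla w+\nabla w^\top)y$ satisfies $|g|^2_{L^{4/3}(Q)}\le CD$. Let hats denote coefficients in an orthonormal eigenbasis of $A$ with eigenvalues $\lambda_i$. By (2.3),

$$
\hat w_i(t)=\int_t^Te^{-\nu\lambda_i(s-t)}(\hat f^0_i+\hat g_i)\,ds,\qquad
\sup_t|\hat w_i|\le C\lambda_i^{-1/2}|\hat f_i^0|_{L^2(0,T)}+C\lambda_i^{-1/4}|\hat g_i|_{L^{4/3}(0,T)} .
$$

The dual of $D(A^{1/4})\hookrightarrow L^4(\Omega)^2$ reads $\sum_i\lambda_i^{-1/2}\hat g_i(t)^2\le C|g(t)|_{4/3}^2$. Since $\frac43\le2$, Minkowski's inequality gives $\sum_i\sup_t\hat w_i^2\le CD$. This bounds the first term. For the second, split the time integral at $1/\lambda_i$:

$$
\int_0^Tt^{-1/2}\lambda_i^{1/2}\hat w_i^2\,dt\le2\sup_t\hat w_i^2+\lambda_i\int_0^T\hat w_i^2\,dt .
$$

Summation over $i$ finishes the proof. $\square$

## 4. A capacity criterion for the endpoint

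We now state the main result.

THEOREM 4.1. *Let $y$ be the state belonging to $y_0\in H$ and $u\in U$. Then $R_yf\in W$ for all $f\in L^2(V^*)$ if and only if $y_0$ satisfies* (C).

By (2.2), the term to be controlled is the product $\omega w$. It lies in $L^2(L^1)$, and $L^1(\Omega)$ just fails to embed into $H^{-1}(\Omega)$. We measure the defect by

$$
\|g\|_M=\sup\{|\phi g|_2:\phi\in C_0^\infty(\Omega),\ |\nabla\phi|_2\le1\}.
$$

By Maz'ya's theorem [11, Chapter 2], $\|g\|_M^2$ lies between $\sup_E\int_E|g|^2dx/\operatorname{cap}(E,\Omega)$ and four times this number. Let $\Theta_t=e^{\nu t\Delta}$ on $\mathbb R^2$ and

$$
G(t)=\sqrt t\,\|\Theta_t\omega_0\|_M .
$$

From $|\Theta_t\omega_0|_\infty\le C|y_0|_2/t$ we get $G(t)\le Ct^{-1/2}$. Hence (C) holds if and only if $G$ is bounded near $t=0$.

Constants in this section may depend on $\Omega,\nu,T,y_0$ and $u$.

### 4.1. Localization of the vorticity

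Let $d(x)=\operatorname{dist}(x,\mathbb R^2\setminus\Omega)$. For $0<\rho\le1$ let $\Phi_\rho$ consist of all $\phi\in C_0^\infty(\Omega)$ with

$$
\operatorname{supp}\phi\subset\{d\ge\rho\},\quad|\nabla\phi|_2\le1,\quad|\nabla\phi|_\infty\le\rho^{-1},\quad|\nabla^2\phi|_\infty\le\rho^{-2}.
$$

These sets grow as $\rho$ decreases. Their elements satisfy

$$
|\phi|_\infty\le C|\nabla\phi|_{8/3}\le C\rho^{-1/4}.\tag{4.1}
$$

Choose smooth cut-offs $0\le\kappa_\rho\le1$ which equal $1$ near $\{d\ge\rho\}$, vanish on $\{d\le\rho/2\}$, and satisfy $|\nabla^j\kappa_\rho|_\infty\le C_j\rho^{-j}$. Let $j_\rho$ be a radial mollifier of radius $\rho$.

LEMMA 4.2. *Let $\phi\in C_0^\infty(\Omega)$ with $|\nabla\phi|_2\le1$, and put $\phi_\rho=j_\rho*(\kappa_{4\rho}\phi)$. Then $\phi_\rho\in C\Phi_\rho$ and*

$$
|\phi-\phi_\rho|_2\le C\rho,\qquad|\phi-\phi_\rho|_4\le C\rho^{1/2},\qquad\int_0^1|\phi-\phi_\rho|_2^2\,\frac{d\rho}{\rho^3}\le C .
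$$

*Proof.* Hardy's inequality gives $|\phi/d|_2\le C$, and hence $|\nabla(\kappa_{4\rho}\phi)|_2\le C$. Young's inequality then shows $\phi_\rho\in C\Phi_\rho$. Next,

$$
|\phi-\phi_\rho|_2\le|\phi-j_\rho*\phi|_2+|\phi\,1_{\{d<4\rho\}}|_2 .
$$

The first and third estimates hold for the first summand by Plancherel's theorem and $|1-\hat\jmath_\rho(\xi)|\le C\min\{1,\rho^2|\xi|^2\}$. They hold for the second summand by Hardy's inequality and $\int_{d/4}^\infty\rho^{-3}d\rho=8d^{-2}$. The $L^4$-estimate follows from $|g|_4^2\le C|g|_2|\nabla g|_2$. $\square$

LEMMA 4.3. *Let $0<t\le1$ and $\rho=\sqrt t$. Let $\Gamma$ be $\Theta_t$ or $\Theta_t-\Theta_{4t}$, and put $\gamma=\sup_{\phi\in\Phi_\rho}|\Gamma(\phi\omega_0)|_2$. Then*

$$
\gamma\le\|\Gamma\omega_0\|_M+C/\rho,\qquad\|\Gamma\omega_0\|_M\le C\gamma+C/\rho,\qquad G(t)\le Ct^{-1/8}.
$$

*Proof.* The kernel $k$ of $\Gamma$ satisfies $|k|_1+\big||x|\nabla k\big|_1\le C$, $|\nabla k|_1\le C\rho^{-1}$ and $|\nabla k|_2\le C\rho^{-2}$. For $\phi\in\Phi_\rho$ the identity $\phi\omega_0=\operatorname{curl}(\phi y_0)+\nabla^\perp\phi\cdot y_0$ gives the pointwise bound

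$$
|\phi\,\Gamma\omega_0-\Gamma(\phi\omega_0)|\le\rho^{-1}\big(|x||\nabla k|+|k|\big)*|y_0| .
$$

The right side has $L^2$-norm at most $C/\rho$, which proves the first claim. For $\phi$ as in Lemma 4.2 we have

$$
|(\phi-\phi_\rho)\Gamma\omega_0|_2\le C\rho\,|\Gamma\omega_0|_\infty\le C/\rho .
$$

Applying the pointwise bound to $\phi_\rho$ gives the second claim. The third follows since $|\phi_\rho\Gamma\omega_0|_2\le C\rho^{-5/4}$ by (4.1). $\square$

For $0<t\le\min\{1,T\}$ we define

$$
F(t)=\sqrt t\sup_{\phi\in\Phi_{\sqrt t}}|\phi\,\omega(t)|_2,\qquad N(t)=m(t)\sup_{0<s\le t}(s/t)^{1/8}F(s).
$$

Lemma 2.1 and (4.1) give $F(t)\le Ct^{-1/8}$.

LEMMA 4.4. *For $0\le s<t\le\min\{1,T\}$ and $\phi\in\Phi_{\sqrt t}$,*

$$
\sqrt t\,\big|\phi\,\omega(t)-\Theta_{t-s}(\phi\,\omega(s))\big|_2\le C+CN(t).
$$

*Proof.* Let $\rho=\sqrt t$. In the sense of distributions on $Q$ we have $\omega_t-\nu\Delta\omega+\operatorname{div}(y\omega)=\operatorname{curl}u$. Therefore $\zeta=\phi\omega\in C([0,T];H^{-1}(\mathbb R^2))$ satisfies, in the whole plane,

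$$
\zeta_t-\nu\Delta\zeta=-\operatorname{div}(y\zeta)+\omega\,y\cdot\nabla\phi-2\nu\operatorname{div}(\omega\nabla\phi)+\nu\omega\Delta\phi+\operatorname{curl}(\phi u)+\nabla^\perp\phi\cdot u .
$$

We estimate the six terms of Duhamel's formula on $(s,t)$ in $L^2$.

For $\sigma\le t$ we have $\phi\in\Phi_{\sqrt\sigma}$, and hence $|y\zeta(\sigma)|_{4/3}\le m(t)\sigma^{-3/4}F(\sigma)$. Thus the first term is bounded by

$$
CN(t)\int_0^t(t-\sigma)^{-3/4}\sigma^{-3/4}(t/\sigma)^{1/8}\,d\sigma\le CN(t)/\rho .
$$

By Lemma 2.1 the next three are bounded by

$$
C\int_0^t\Big(\rho^{-1}(t-\sigma)^{-1/4}\sigma^{-3/4}+\rho^{-1}(t-\sigma)^{-1/2}\sigma^{-1/2}+\rho^{-2}\sigma^{-1/2}\Big)d\sigma\le C/\rho .
$$

The energy estimate for the heat equation bounds the last two by $C(|\phi|_\infty+1)|u|_U\le C/\rho$. $\square$

Lemma 4.4 with $s=0$ and Lemma 4.3 yield $F\le G+C+CN$. To absorb $N$ before $F$ is known to be bounded, we use the nondecreasing weights $\mu_\delta(t)=\min\{1,(t/\delta)^{1/8}\}$, $\delta>0$, and write

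$$
[F]=\sup_{0<t\le t_0}\mu_\delta(t)F(t).
$$

Both $[F]$ and $[G]$ are finite. Moreover, $\mu_\delta(t)(s/t)^{1/8}\le\mu_\delta(s)$ for $s\le t$. Since $m(t_0)\to0$, for all sufficiently small $t_0$ we obtain

$$
[N]\le m(t_0)[F],\qquad[F]\le2[G]+C,\tag{4.2}
$$

with $C$ independent of $\delta$ and $t_0$.

### 4.2. Proof of sufficiency

Assume (C). Fix $t_0$ as in (4.2) and let $\delta\to0$. Then $F$ and $N$ are bounded on $(0,t_0]$. Put $t_1=t_0/2$. Lemma 4.4 with $t=s+\tau$ gives

$$
|\Theta_\tau(\phi\,\omega(s))|_2\le C\tau^{-1/2}\qquad\text{for }0<s\le\tau\le t_1,\ \phi\in\Phi_{\sqrt{2\tau}} .\tag{4.3}
$$

We claim that for $g\in H_0^1(\Omega)$ and $0<s\le T$,

$$
|\omega(s)g|_{H^{-1}(\Omega)}\le C\big(|\nabla g|_2+|\omega(s)|_2|g|_2+s^{-1/4}|g|_{H^{1/2}(\mathbb R^2)}\big).\tag{4.4}
$$

For $s\ge t_1$ this follows from $|\omega(s)|_2\le C$. Let $s<t_1$, take $\phi$ as in Lemma 4.2, and pair $\phi\,\omega(s)$ with

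$$
g=(g-\Theta_{2s}g)-2\nu\int_s^{t_1}\Delta\Theta_{2\tau}g\,d\tau+\Theta_{2t_1}g .
$$

The last term contributes at most $C|\omega(s)|_2|g|_2$.

For the first term let $\rho=\sqrt{2s}$. Then $|g-\Theta_{2s}g|_2\le C\rho|\nabla g|_2$ and $|g-\Theta_{2s}g|_4\le C\rho^{1/2}|\nabla g|_2$. By the bound on $F$ and Lemmas 2.1 and 4.2, its contribution is at most

$$
C\big(\rho\,|\phi_\rho\omega(s)|_2+\rho^{1/2}|\phi-\phi_\rho|_4|\omega(s)|_2\big)|\nabla g|_2\le C|\nabla g|_2 .
$$

In the middle term we move one factor $\Theta_\tau$ to $\phi\,\omega(s)$. By (4.3) and the $L^1$-$L^2$ estimate for $\Theta_\tau$,

$$
|\Theta_\tau(\phi\,\omega(s))|_2\le C\tau^{-1/2}\big(1+|\phi-\phi_{\sqrt{2\tau}}|_2\,|\omega(s)|_2\big).
$$

Since $|\Delta\Theta_\tau g|_2\le C\tau^{-3/4}|g|_{H^{1/2}}$, we have

$$
\int_s^{t_1}\tau^{-1/2}|\Delta\Theta_\tau g|_2\,d\tau\le Cs^{-1/4}|g|_{H^{1/2}} .
$$

By Lemma 4.2 and Plancherel's theorem,

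$$
\int_s^{t_1}\tau^{-1/2}|\phi-\phi_{\sqrt{2\tau}}|_2|\Delta\Theta_\tau g|_2\,d\tau
\le\Big(\int_0^{t_1}|\phi-\phi_{\sqrt{2\tau}}|_2^2\frac{d\tau}{\tau^2}\Big)^{1/2}\Big(\int_0^\infty\tau|\Delta\Theta_\tau g|_2^2\,d\tau\Big)^{1/2}\le C|g|_2 .
$$

This proves (4.4).

Now let $f\in L^2(V^*)$ and $w=R_yf$. Applying (4.4) to the components of $w$ and using Lemma 3.3, we get $\omega w\in L^2(H^{-1}(\Omega)^2)$. Since $y,w\in L^4(Q)^2$, formula (2.2) gives $K(y,w)\in L^2(V^*)$. Hence $w\in W$ by (2.4). $\square$

### 4.3. Proof of necessity

Assume that $R_y$ maps $L^2(V^*)$ into $W$. By the closed graph theorem it does so boundedly.

*Step 1: a bound for $\omega w$.* Let $w=R_yf$. By (2.2) and (2.4), the functional

$$
\Lambda(t)v=\int_\Omega\omega\,(v_1w_2-v_2w_1)\,dx
$$

satisfies $|\Lambda|_{L^2(V^*)}\le C|f|_{L^2(V^*)}$.

We use the following theorem of [2]. On a bounded connected Lipschitz domain in the plane, every $g\in L^2(\Omega)$ with mean zero is the divergence of some $Y\in H_0^1(\Omega)^2$ with $|Y|_\infty+|\nabla Y|_2\le C|g|_2$. Given $v\in H_0^1(\Omega)^2$, take $g=\operatorname{div}v$, so that $v-Y\in V$. Splitting $\Lambda v=\Lambda(v-Y)+\Lambda Y$ gives, for almost every time,

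$$
|\omega w|_{H^{-1}}\le C|\Lambda|_{V^*}+C|\omega|_2|w|_2 .
$$

Consequently,

$$
|\omega\,R_yf|_{L^2(H^{-1})}\le C|f|_{L^2(V^*)}.\tag{4.5}
$$

*Step 2: test data.* Let $t\le t_0$, $\rho=\sqrt t$, $\phi\in\Phi_\rho$, and $g\in L^2(\mathbb R^2)$ with $|g|_2=1$. For $0\le s\le t/2$ put

$$
\psi(s)=-\nu\int_{t-s}^{4t-s}\Theta_\tau g\,d\tau .
$$

Then $\Delta\psi(s)=\Theta_{t-s}(I-\Theta_{3t})g$ and $|\partial_s^i\nabla^j\psi(s)|_2\le C_{ij}\rho^{2-2i-j}$. Let $\eta$ be smooth, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. For $k=1,2$ define

$$
\xi^k(s)=\nabla^\perp\big(\eta(s/t)\,\kappa_\rho\,\partial_k\psi(s)\big),\qquad f^k=-\partial_s\xi^k+\nu A\xi^k .
$$

The fields $\xi^k$ are smooth, solenoidal and compactly supported in $\Omega$. Their components satisfy

$$
\xi^2_1-\xi^1_2=\Delta\psi\qquad\text{on }(0,t/4)\times\operatorname{supp}\phi .\tag{4.6}
$$

We have $|\nabla\xi^k(s)|_2\le C/\rho$, and $\partial_s\xi^k(s)$ is $\nabla^\perp$ of a function of $L^2$-norm at most $C/\rho$. Since the time support has length at most $\rho^2$,

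$$
|\xi^k|_{L^2(V)}+|f^k|_{L^2(V^*)}\le C .
$$

By (2.3), $\xi^k=R_yf^k+R_yK(y,\xi^k)$. The field $(\nabla\xi^k+(\nabla\xi^k)^\top)y$ has norm at most $Cm(t)$ in $L^{4/3}(Q)^2$. Hence $|R_yK(y,\xi^k)|_{L^\infty(H)}\le Cm(t)$ by (2.1) and Lemma 3.3. Together with (4.5) and (4.6) this yields

$$
\frac4t\int_0^{t/4}\big|(\phi\,\omega(s),\Delta\psi(s))\big|\,ds\le\frac C\rho+\frac{Cm(t)}{t}\int_0^{t/4}|\phi\,\omega(s)|_2\,ds\le\frac C\rho\big(1+N(t)\big).\tag{4.7}
$$

*Step 3: return to the initial time.* Lemma 4.4, applied with the initial times $0$ and $s$, gives

$$
|\Theta_t(\phi\omega_0)-\Theta_{t-s}(\phi\,\omega(s))|_2\le\frac C\rho\big(1+N(t)\big).
$$

Pair this difference with $(I-\Theta_{3t})g$, average over $s\in(0,t/4)$, and use (4.7). Since $g$ was arbitrary,

$$
\rho\,|(\Theta_t-\Theta_{4t})(\phi\omega_0)|_2\le C+CN(t).
$$

Lemma 4.3 and the triangle inequality for $\|\cdot\|_M$ now show

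$$
G(t)\le\tfrac12G(4t)+C+CN(t),
$$

with $C$ independent of $t$ and $t_0$. Multiply by $\mu_\delta(t)\le\mu_\delta(4t)$ and use (4.2):

$$
[G]\le\tfrac12[G]+\tfrac12\sup_{t\ge t_0}G(t)+C+Cm(t_0)\big([G]+1\big).
$$

Choose $t_0$ with $Cm(t_0)\le\frac14$. As $[G]$ is finite, it is bounded independently of $\delta$. Letting $\delta\to0$ shows that $G$ is bounded, which is (C). Theorem 4.1 is proved. $\square$

## 5. Convergence of the SQP-iteration in the maximum norm

We apply Theorem 3.1 to the functional used in the computations of [7],

$$
J(y,u)=\tfrac12|y-z|_U^2+\tfrac\alpha2|u|_U^2,\qquad\alpha>0 .
$$

Let $y_0\in H$ be arbitrary and $z\in L^r(L^2(\Omega)^2)$ with $2<r<\infty$. Denote by $\Pi$ the pointwise projection onto $U_{\rm ad}$. A stationary point consists of a control $u^*$, its state $y^*$ and a multiplier $p^*$ with

$$
p^*=R_{y^*}(z-y^*),\qquad u^*=\Pi(p^*/\alpha).
$$

By Theorem 3.1, $p^*\in X_r$. In particular, $u^*$ is Hölder continuous on $\bar Q$ if $a$ and $b$ are.

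The SQP-step of [7] at $(y,p)\in W\times X_r$ solves the first order system of the quadratic subproblem,

$$
\begin{aligned}
&L_yy^+=u^++\tfrac12B(y,y),\qquad y^+(0)=y_0,\\
&p^+=R_y\big(z-y^+-K(y^+-y,p)\big),\qquad u^+=\Pi(p^+/\alpha).
\end{aligned}\tag{5.1}
$$

Its reduced Hessian is $\alpha I-S(y,p)$, where

$$
S(y,p)h=-R_y\big(L_y^{-1}h+K(L_y^{-1}h,p)\big).
$$

By Theorem 3.1, $S(y,p)$ maps $U$ boundedly into $X_r\hookrightarrow C(\bar Q)^2$, and it depends continuously on $(y,p)$ in the operator norm. This replaces the range $q<\frac72$ of [7, Proposition 5.4] by $q=\infty$. Below, sets and inequalities are understood componentwise.

ASSUMPTION 5.1. *We have $\alpha|h|_U^2>(S(y^*,p^*)h,h)_U$ for every $h\in U\setminus\{0\}$ which vanishes on $\{\alpha u^*\ne p^*\}$.*

This is implied by the smallness condition [7, Assumption 6.2], and it does not require strict complementarity.

THEOREM 5.2. *Let Assumption 5.1 hold at a stationary point. Then there exist $\theta,\delta,C>0$ with the following property. If $\varepsilon:=|y-y^*|_W+|p-p^*|_{X_r}\le\delta$, then (5.1) has exactly one solution with $|p^+-p^*|_{L^\infty(Q)}\le\theta$, and*

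$$
|y^+-y^*|_W+|p^+-p^*|_{X_r}+|u^+-u^*|_{L^\infty(Q)}\le C\varepsilon^2 .
$$

*Proof.* As in [4, 16], we first freeze the control on the strongly active set $\mathcal A_\theta=\{|\alpha u^*-p^*|>\theta\}$. Let $U_\theta=\{h\in U:h=0\text{ on }\mathcal A_\theta\}$ and $S_*=S(y^*,p^*)$.

For some $\theta>0$ the operator $\alpha I-S_*$ is coercive on $U_\theta$. Otherwise there are $h_k\in U_{1/k}$ with $|h_k|_U=1$ and $(S_*h_k,h_k)_U\ge\alpha-\frac1k$. Since $S_*$ is compact on $U$, a weak limit point $h\in U_0$ satisfies $(S_*h,h)_U\ge\alpha\ge\alpha|h|_U^2$. Then $h\neq0$, contradicting Assumption 5.1. For small $\delta$, the operator $\alpha I-S$ with $S=S(y,p)$ is therefore uniformly coercive on $U_\theta$.

Put $v=y-y^*$, $h=u^+-u^*$ and $\tilde v=\frac12L_y^{-1}B(v,v)$. The linear equations in (5.1) are equivalent to

$$
y^+-y^*=L_y^{-1}h+\tilde v,\qquad p^+-p^*=Sh+\varrho,\tag{5.2}
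$$

where $\varrho=R_y\big(K(v,p-p^*)-\tilde v-K(\tilde v,p)\big)$. By Theorem 3.1, $|\tilde v|_W+|\varrho|_{X_r}\le C\varepsilon^2$.

With $p^+$ given by (5.2), the variational inequality

$$
(\alpha u^+-p^+,u-u^+)_U\ge0\qquad\text{for all }u\in U_{\rm ad}\cap(u^*+U_\theta)
$$

is strongly monotone and has a unique solution $u^+$ in this set. Test it with $u^*$ and add $(\alpha u^*-p^*,h)_U\ge0$. This gives $(\alpha h-Sh,h)_U\le(\varrho,h)_U$, and hence $|h|_U\le C\varepsilon^2$. The bounds for $y^+$ and $p^+$ follow from (5.2). In particular, $|p^+-p^*|_{L^\infty(Q)}\le\theta$ for small $\delta$.

Whenever the last inequality holds, $\Pi(p^+/\alpha)=u^*$ on $\mathcal A_\theta$. Under this inequality, the variational inequality is thus equivalent to $u^+=\Pi(p^+/\alpha)$. This proves existence and uniqueness, as well as $|h|_{L^\infty(Q)}\le\alpha^{-1}|p^+-p^*|_{L^\infty(Q)}$. $\square$

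## 6. Examples

We first locate (C) in the Zygmund scale. Let $Z_\beta$ be the Orlicz space of all $y_0\in H$ with $\int_\Omega|y_0|^2\log^\beta(e+|y_0|)\,dx<\infty$. In particular, $Z_0=H$.

PROPOSITION 6.1. *Every $y_0\in Z_1$ satisfies* (C). *For $0\le\beta<1$, condition* (C) *fails on a residual subset of $Z_\beta$.*

*Proof.* If $\phi\in C_0^\infty(\Omega)$ and $|\nabla\phi|_2\le1$, then $\int_\Omega e^{\phi^2}dx\le C$ [13]. For $y_0\in Z_1$ the inequality $st\le s\log(e+s)+e^t$, $s,t\ge0$, thus bounds all translates of $y_0$ uniformly in $\|\cdot\|_M$. The function $\sqrt t\,\Theta_t\omega_0$ is the convolution of $y_0$ with a kernel of bounded $L^1$-norm. Hence $G$ is bounded.

For the second claim, take a solenoidal field $Y\ne0$ which is smooth and compactly supported in the unit disc. Fix $x_0\in\Omega$. For small $\lambda$ let $Y_\lambda=\lambda^{-1}Y((\cdot-x_0)/\lambda)$, and let $E_\lambda$ be the closed disc of radius $\lambda$ about $x_0$. Then

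$$
|Y_\lambda|_{Z_\beta}\le C\log^{\beta/2}(1/\lambda),\qquad\operatorname{cap}(E_\lambda,\Omega)\le C/\log(1/\lambda).
$$

The number $\lambda^2\int_{E_\lambda}|e^{\lambda^2\Delta}\operatorname{curl}Y_\lambda|^2dx$ does not depend on $\lambda$, and it is positive by analyticity. Hence the continuous seminorms

$$
y_0\mapsto\lambda\operatorname{cap}(E_\lambda,\Omega)^{-1/2}\,|e^{\lambda^2\Delta}\omega_0|_{L^2(E_\lambda)}
$$

are not uniformly bounded on the unit ball of $Z_\beta$. The Banach-Steinhaus theorem gives the assertion. $\square$

**Example 1: a global solution whose multiplier is not in $W$.** Let $y_0$ violate (C), and let $\bar y$ be the state for $u=0$. By Theorem 4.1 there is $f\in L^2(V^*)$ with $w=R_{\bar y}f\notin W$. Set $[a_i,b_i]=[-1,0]$ where $w_i>0$, and $[a_i,b_i]=[0,1]$ elsewhere. Consider vorticity tracking,

$$
J(y,u)=\frac12\int_Q|\operatorname{curl}(y-z)|^2\,dx\,dt+\frac\alpha2|u|_U^2,\qquad z=\bar y+\delta A^{-1}f\in L^2(V).
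$$

Let $u\in U_{\rm ad}$ have the state $y=\bar y+v$. Then $L_{\bar y}v=u-\frac12B(v,v)$, $|v|_W\le C|u|_U$ and $(u,w)_U\le0$. Hence $\langle f,v\rangle\le C|u|_U^2$ by (2.3), and

$$
J(y,u)-J(\bar y,0)\ge\frac\alpha2|u|_U^2-\delta\langle f,v\rangle\ge\Big(\frac\alpha2-C\delta\Big)|u|_U^2 .
$$

For small $\delta>0$ the pair $(\bar y,0)$ is the unique global solution, and $J_y(\bar y,0)=-\delta f$ is arbitrarily small in $L^2(V^*)$. Its multiplier is $\delta w\notin W$. Thus $W$ cannot serve as the multiplier space for the whole class of functionals admitted in [7].

**Example 2: the two model functionals of [7].** For tracking of $z\in W$ with a terminal term, and for $\frac12\int_Q|\operatorname{curl}y|^2$, the multiplier belongs to $W$ even if (C) fails.

To see this, let $y$ be a state and $w=R_yf$ with

$$
\langle f,v\rangle=(g,v)_U+(g_T,v(T)),\qquad g\in U,\ g_T\in H .
$$

On $(T/4,T)$ the state is bounded in $V$, so (2.4) gives $w_t\in L^2(T/4,T;V^*)$. Let $\eta$ be smooth, equal to $1$ on $[0,T/2]$ and to $0$ near $T$. Then $\eta w=R_y(\eta g-\eta'w)\in X_2$ by (2.3) and Theorem 3.1. Hence $w\in W$, which settles the tracking functional.

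For the vorticity functional the multiplier is $p=-R_y(Ay)$. Integration by parts and the state equation give

$$
\int_0^T\langle L_yv,y\rangle\,dt=(y(T),v(T))+\int_0^T\langle2\nu Ay-u,v\rangle\,dt\qquad\text{for }v\in W_0 .
$$

Thus $2\nu p+y$ is of the form just treated, with $g=-u$ and $g_T=y(T)$. It follows that $p\in W$.
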